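\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb{A}}
\newcommand{\Ch}{\hat{\mb{C}}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\tv}{\boldsymbol{\tau}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Square-Root Law for Fitting\\ Locally Stationary Graph Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A locally stationary graph process (LSGP) blends the outputs of $K$ graph filters by slowly varying membership functions. It is learned by minimizing a covariance misfit plus a variation penalty, which is a nonconvex problem. We study how well this problem can be solved in polynomial time. We assume polynomial kernels with $Q$ coefficients, bounded amplitudes and a target covariance of bounded norm. The objective is normalized per node and has penalty weight at least one. Suppose that its optimal value is at most $\eta\le1/2$. For fixed $K$ and $Q$, a randomized algorithm finds, on every weighted graph, a model of the same order with expected value $O(\sqrt\eta)$. For $K\ge3$, $Q\ge5$ and small $\eta$, improving on this by more than a constant factor is NP-hard, even when a model of any larger fixed order may be returned. If the output may have order $O(\eta^{-1/2})$, a convex program reaches the value $O(\eta\log^2(1/\eta))$. Polynomial growth of the order is necessary for such a guarantee unless P\,=\,NP. For Gaussian data, the convex program needs a number of realizations independent of the graph, and time linear in the number of edges.
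\end{abstract}

\section{Introduction}

A stationary graph process has one power spectrum on the whole graph \cite{PV,MSLR}. To describe data whose statistics drift across a network, Canbolat and Vural \cite{CV} introduced locally stationary graph processes (LSGPs), in which each node has its own filter response. They learn the model by fitting its covariance to data while penalizing the variation of the responses along edges. Since this problem is nonconvex, they alternate between two semidefinite programs and then extract rank-one factors. The procedure comes with no bound on its distance from the optimum, and they name scalability as a direction for further work.

In this paper we ask what any efficient learning method can guarantee. The difficulty is one of signs. Near a node, the covariance reveals the square of the local response, and only at the frequencies present there. Several responses of the prescribed order may have that square, and the choices must agree across the graph.

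We work with polynomial kernels, bounded amplitudes, a bounded target covariance and a penalty weight $\mu\ge1$; Section~\ref{sec:pre} gives the precise problem. Suppose that some model with $K$ components and $Q$ kernel coefficients has objective value at most $\eta\le1/2$ per node. We prove three results.
\begin{enumerate}
\item For fixed $K$ and $Q$, a model of the same order with expected value $O(\sqrt\eta)$ can be found in polynomial time on every weighted graph (Theorem~\ref{th:alg}).
\item For $K\ge3$, $Q\ge5$ and small $\eta$, the square root is optimal: reaching a small multiple of $\sqrt\eta$ is NP-hard. Allowing the output to have order $R$ lowers this barrier by at most a power of $R$ (Theorem~\ref{th:hard}).
\item With output order $O(\eta^{-1/2})$, a convex program achieves $O(\eta\log^2(1/\eta))$ (Theorem~\ref{th:cvx}). For Gaussian data it runs in time linear in the number of edges, from a number of realizations that does not depend on the graph (Corollary~\ref{cor:samples}).
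\end{enumerate}
All three use a decoupling estimate (Theorem~\ref{th:dec}): on every weighted graph, the covariance misfit equals a sum of single-node misfits up to a multiple of the variation penalty. The algorithms need no spectral gap, degree bound, lower bound on the spectrum or good initial point, and the data need not come from an LSGP.

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:pre} sets up the problem. Sections~\ref{sec:alg}, \ref{sec:hard} and \ref{sec:cvx} present the three results in turn, and Section~\ref{sec:con} concludes. Proofs are in the appendices.

\section{Related Work}\label{sec:rel}

The closest work is \cite{CV}, from which we take the model and the objective. With polynomial kernels, its filters are the node-variant filters of \cite{SMR}. Matching such a filter to a given operator is a linear least-squares problem, whereas matching its output covariance is quartic. In the stationary case the latter is a phase retrieval problem \cite{MSLR}. Phase retrieval is NP-hard when the dimension grows \cite{FMNW}. Here the local dimension is fixed, and hardness comes from the coupling between nodes. Recent work on nonstationary graph models includes local periodograms computed from independent realizations \cite{NF} and nonstationary Gaussian process kernels \cite{KB}. We know of no earlier approximation guarantee or hardness theorem for fitting LSGPs.

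Replacing a global criterion by an average of local ones is central to Dahlhaus's theory for time series \cite{Da}. Theorem~\ref{th:dec} does this on graphs and leads to a labeling problem with a quadratic edge cost. Scalar labels with convex edge costs can be optimized exactly \cite{Is}. Kleinberg and Tardos \cite{KT} approximate metric edge costs, and \cite{CKNZ,KK} treat some nonmetric costs with ratios that depend on the label set. Our Lemma~\ref{lem:label} adapts the hierarchical rounding of \cite{KT}, using shifted grids \cite{Ar} and exponential clocks \cite{BNS}.

The lower bound starts from the PCP theorem \cite{ALMSS}, in a form given in \cite{JKK}. Its square root comes from the cost of a transition between two potential wells, as in \cite{MM}. That a larger hypothesis class can remove a computational obstacle goes back to \cite{PVa}. Our convex program relies on known properties of the Bures--Wasserstein distance \cite{BJL,AY}.

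\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The commutator is $[\mb X,\mb Y]=\mb{XY}-\mb{YX}$, the semidefinite order is $\succeq$, and $\mb e_v$ is a coordinate vector. The letters $c,C$ denote positive absolute constants. The symbol $C_Q$ denotes a quantity bounded by a fixed polynomial in $Q$. All of these may change from line to line. Running times of our algorithms count real arithmetic operations. The hard instances have rational entries.

\subsection{Graphs and Kernels}

Let $\mathcal G$ be an undirected graph with $N$ nodes, edge set $\mathcal E$, nonnegative weights $\mb W$, no loops, and degrees $d_u=\sum_v\mb W(u,v)>0$. Put
\[
\A(u,v)=\mb W(u,v)/\sqrt{d_ud_v},
\]
so that $\mb L=\mb I-\A$ is the normalized Laplacian. We have $\|\A\|\le1$, and hence $\sum_{u,v}\A(u,v)\le N$.

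Let $T_j(\cos k)=\cos jk$ be the Chebyshev polynomials. The polynomials $\tau_0=1$ and $\tau_j=\sqrt2\,T_j$, $j\ge1$, are orthonormal for the arcsine probability measure on $[-1,1]$. With $\tv=(\tau_0,\dots,\tau_{Q-1})^T$, a vector $a\in\R^Q$ defines the response $m_a=a^T\tv$. It satisfies $|m_a|\le\sqrt{2Q}\,|a|$ on $[-1,1]$.

\subsection{The Fitting Problem}

\begin{definition}[Model of order $(K,Q)$]
Let $K\le Q$. A model of order $(K,Q)$ is a family $\theta=(\theta_v)$ of vectors in $\R^Q$, one per node, that lie in a common $K$-dimensional subspace and satisfy $|\theta_v|\le1$. It generates the process $\mb x=\mb H_\theta\mb w$, where $\mb w$ is unit white noise and
\[
\mb H_\theta=\sum_{q<Q}\Th_q\,\tau_q(\A),\qquad \Th_q=\diag\big(\theta_v(q)\big)_v .
\]
\end{definition}

Choose an orthonormal basis $b_1,\dots,b_K$ of the subspace, and put $g_k(v)=b_k^T\theta_v$ and $h_k(\lambda)=m_{b_k}(1-\lambda)$. Then $\mb H_\theta=\sum_k\diag(g_k)h_k(\mb L)$. This is the LSGP of \cite{CV} with memberships $g_k$ and polynomial kernels $h_k$.

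Every model satisfies $\|\mb H_\theta\mb H_\theta^T\|\le2Q$. Accordingly, \emph{we assume throughout that the target $\Ch$ is symmetric with $\|\Ch\|\le2Q$.} The misfit, the variation and the objective are
\begin{equation}\label{eq:obj}
D(\theta)=\frac1N\|\Ch-\mb H_\theta\mb H_\theta^T\|_F^2,\qquad
V(\theta)=\frac1{2N}\sum_{u,v}\A(u,v)|\theta_u-\theta_v|^2,\qquad
F_\mu=D+\mu V .
\end{equation}
We write $\OPT(K,Q)$ for the minimum of $F_\mu$ over models of order $(K,Q)$. The notation $V$ is also used for other vector-valued functions on the nodes.

\begin{remark}
Problem \eqref{eq:obj} is the learning problem of \cite{CV}, divided by $N$, with three conventions. We fix the scale of the kernels by making their coefficient vectors orthonormal. We bound the amplitudes, where the algorithm of \cite{CV} penalizes them. We measure differences of $g_k(v)$ rather than of $g_k(v)/\sqrt{d_v}$, so that stationary models have zero variation. When all degrees are equal, as in our hard instances, $NV(\theta)=\sum_kg_k^T\mb Lg_k$ is the original penalty.

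We state the results for $\mu\ge1$. For fixed $0<\mu<1$ we have $\mu F_1\le F_\mu\le F_1$, so the rates in $\eta$ persist with constants depending on $\mu$.
\end{remark}

\section{Learning Models of Prescribed Order}\label{sec:alg}

\subsection{Decoupling the Covariance Misfit}

The misfit of a power spectrum $f$ at node $v$, and the local misfit of a model, are
\[
\ell_v(f)=\big|(\Ch-f(\A))\mb e_v\big|^2,\qquad U(\theta)=\frac1N\sum_v\ell_v(m_{\theta_v}^2).
\]
Each term of $U$ involves the parameters of one node only.

\begin{theorem}[Decoupling]\label{th:dec}
On every graph, every model of order $(K,Q)$ satisfies
\[
|D(\theta)-U(\theta)|\le C_Q\,V(\theta).
\]
\end{theorem}

The proof is in Appendix B. Freezing the response of a node changes the covariance to first order in the variation, which suggests an error of order $\sqrt V$. The error is of order $V$ because the first-order change is antisymmetric, and thus orthogonal to every covariance matrix.

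\subsection{The Algorithm}

Let $\boldsymbol\Delta=\diag(\A\mb 1)-\A$ and $\mb P=(\mb I+\mu\boldsymbol\Delta)^{-1}$. The matrix $\mb P$ is symmetric and stochastic. Algorithm~\ref{alg:1} averages the local misfits with $\mb P$, selects a response at each node by rounding a linear program, and smooths the result.

\begin{algorithm}[h]
\caption{Fitting at prescribed order}\label{alg:1}
\begin{algorithmic}[1]
\STATE Form the functions $\bar\ell_u(a)=\sum_v\mb P(u,v)\,\ell_v(m_a^2)$.
\FOR{each subspace in a fine net of $K$-dimensional subspaces of $\R^Q$}
\STATE Compute labels $\xi_v$ in its unit ball by Lemma~\ref{lem:label}, with rescaled costs $\bar\ell_v$ and weights $\mb P$.
\STATE Record the model $\mb P\xi$, where $(\mb P\xi)_u=\sum_v\mb P(u,v)\xi_v$.
\ENDFOR
\STATE Return the recorded model $\hat\theta$ with the least $F_\mu$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Square-root guarantee]\label{th:alg}
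Let $\mu\ge1$ and $0<\epsilon\le1/2$. On every graph, Algorithm~\ref{alg:1} can be run in time $N^{O(1)}(Q/\epsilon)^{O(KQ)}$ and returns a random model $\hat\theta$ of order $(K,Q)$ such that
\[
\E F_\mu(\hat\theta)\le D(\theta)+C_Q\sqrt{\mu V(\theta)}+\epsilon
\]
for every model $\theta$ of order $(K,Q)$. In particular,
\[
\E F_\mu(\hat\theta)\le\OPT(K,Q)+C_Q\sqrt{\OPT(K,Q)}+\epsilon .
\]
\end{theorem}

Theorem~\ref{th:alg} is proved in Appendix C. The coefficient of $D(\theta)$ is one. Hence the algorithm competes with every slowly varying model even when none of them fits the data well.

\section{Hardness of Improving the Square Root}\label{sec:hard}

We now show that the square root belongs to the problem itself.

\begin{theorem}[Square-root barrier]\label{th:hard}
There are absolute constants $c,p>0$ with the following property. Fix an integer $R\ge5$ and rationals $\mu\ge1$ and $0<\eta<c^2R^{-2p}$. It is NP-hard to distinguish the following cases.
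\begin{itemize}
\item[(i)] Some model of order $(3,5)$ has $F_\mu\le\eta$.
\item[(ii)] Every model of order $(R,R)$ has $F_\mu\ge cR^{-p}\sqrt\eta$, even if the amplitude bound is relaxed to $|\theta_v|\le R$.
\end{itemize}
This holds for connected weighted graphs with all $d_v=1$ and diagonal targets $\mb 0\preceq\Ch\preceq\mb I$. The reduction is polynomial also in $R$, $\mu$ and $1/\eta$. It maps a formula with $M$ clauses to a graph with $N\le R^{O(1)}M\sqrt\mu\,\eta^{-3/2}$ nodes.
\end{theorem}

The proof is in Appendix D. Boolean variables are stored as signs of the response and carried along paths of length about $L$. A consistent choice of signs costs $O(\mu/L^2)$ per node. An inconsistent choice forces a defect on a constant fraction of the paths, which costs order $\sqrt\mu/L$ per node.

\begin{corollary}\label{cor:hard}
Assume P\,$\ne$\,NP, and fix $\mu\ge1$, $K\ge3$, $Q\ge\max(K,5)$ and $0<\gamma\le1/2$.
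\begin{itemize}
\item[(a)] No polynomial-time algorithm always returns a model of order $(K,Q)$ whose value is within a factor $N^{1/3-\gamma}$ of the optimum.
\item[(b)] Fix $0<\eta<1$ and $R\ge5$. Suppose that a polynomial-time algorithm returns a model of order $(R,R)$ with $F_\mu\le\eta^{1/2+\gamma}$ whenever $\OPT(K,Q)\le\eta$. Then $R\ge(c\,\eta^{-\gamma})^{1/p}$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $R=Q$ and $\eta=M^{-k}$ with $k$ a large constant. The gap between the two cases has order $M^{k/2}$, while $N=O(M^{1+3k/2})$. For (b), if $cR^{-p}>\eta^\gamma$, then Theorem~\ref{th:hard} applies and the algorithm distinguishes its two cases.
\end{proof}

Since $F_\mu$ can be evaluated efficiently, the same conclusions hold for randomized algorithms unless NP\,=\,RP.

\begin{remark}
There is no such barrier for $K=1$. Once the kernel is chosen from a net and the membership values are discretized, $U+(\mu+C_Q)V$ is minimized by one minimum cut \cite{Is}. By Theorem~\ref{th:dec}, this gives the value $(1+2C_Q/\mu)\OPT(1,Q)$ up to the discretization error.
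\end{remark}

\section{Learning Models of Larger Order}\label{sec:cvx}

The sign problem disappears if we learn the power spectrum and take its nonnegative square root. This root need not be a polynomial, so the order must increase. It may also have corners where the spectrum vanishes, which is the main point to control in the analysis.

For positive semidefinite $Q\times Q$ matrices, the Bures--Wasserstein distance is
\[
\rho(\Gam,\Gam')=\min_{\mb O\text{ orthogonal}}\|\Gam^{1/2}-\Gam'^{1/2}\mb O\|_F .
\]
Its square is jointly convex. Given an output order $R$, put $\sigma=1/(QR^4)$ and consider the convex program
\begin{equation}\label{eq:cvx}
\begin{split}
\text{minimize}\quad&\Psi(\Gam)=\frac1N\sum_v\ell_v(\tv^T\Gam_v\tv)+\frac{\mu}{2N}\sum_{u,v}\A(u,v)\,\rho^2(\Gam_u,\Gam_v)\\
\text{subject to}\quad&\Gam_v\succeq\sigma\mb I,\quad\tr\Gam_v\le1\quad\text{for all }v .
\end{split}
\end{equation}
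Up to an additive constant, its first term is determined by the \emph{local moments}
\begin{equation}\label{eq:mom}
\alpha_v(j)=\big(\Ch\,T_j(\A)\big)(v,v),\qquad
\Sigma_v(i,j)=\big(T_i(\A)T_j(\A)\big)(v,v),\qquad 0\le i,j<2Q .
\end{equation}

\begin{algorithm}[h]
\caption{Fitting at output order $R$}\label{alg:2}
\begin{algorithmic}[1]
\STATE Solve \eqref{eq:cvx} to additive accuracy $R^{-4}$ by the projected subgradient method.
\STATE Put $m_v=(\tv^T\Gam_v\tv)^{1/2}$ for each node $v$.
\STATE Return as $\hat\theta_v$ the first $R$ coefficients of $m_v$ in the basis $(\tau_j)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Near-optimal fitting]\label{th:cvx}
Let $\mu\ge1$ and $R\ge2$. On every graph, Algorithm~\ref{alg:2} returns a model $\hat\theta$ of order $(R,R)$ such that, for all $K\le Q$,
\begin{equation}\label{eq:main}
\sqrt{F_\mu(\hat\theta)}\le\Big(1+\frac{C_Q\log R}{\sqrt\mu}\Big)\sqrt{\OPT(K,Q)}+\frac{C_Q}{R}.
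\end{equation}
Given the local moments, its running time is $|\mathcal E|\operatorname{poly}(Q,R,\mu)$.
\end{theorem}

If $\OPT(K,Q)\le\eta\le1/2$, the choice $R=\lceil\eta^{-1/2}\rceil$ gives $F_\mu(\hat\theta)\le C_Q\,\eta\log^2(1/\eta)$. Corollary~\ref{cor:hard}(b) shows that, unless P\,=\,NP, no efficient method obtains this in general with $R=\eta^{-o(1)}$. The dependence on $Q$ is now polynomial, and no eigendecomposition of the graph is needed. The covariance matrix itself need not be formed either.

\begin{corollary}[Learning from realizations]\label{cor:samples}
Let the target $\Ch$ be the unknown covariance of a centered Gaussian vector, with $\|\Ch\|\le2Q$. From $R^8$ independent, fully observed realizations, one can compute in total time $|\mathcal E|\operatorname{poly}(Q,R,\mu)$ a model of order $(R,R)$ for which \eqref{eq:main} holds in expectation.
\end{corollary}

Both statements are proved in Appendix E.

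\section{Conclusion}\label{sec:con}

For the bounded fitting problem \eqref{eq:obj} with fixed $K\ge3$ and $Q\ge5$, efficient methods can turn a small optimum $\eta$ into a model of the same order with value $O(\sqrt\eta)$, and a better rate is NP-hard. Polynomial growth of the model order removes this loss up to logarithmic factors, and is necessary to do so unless P\,=\,NP.

Some cases remain open. The lower bound does not cover $K=2$ or $Q\le4$. In its instances the number of neighbors of a node grows as $\eta$ decreases, so better guarantees may hold on nearest-neighbor graphs. We have not determined the best exponent of $R$, or whether the logarithm in \eqref{eq:main} is needed. The results are worst-case guarantees, and we have not tested the algorithms numerically.

\appendices
\section*{Appendix A. Useful Lemmas}

Let $\mb X,\mb Y$ be symmetric, and let $\varphi$ be Lipschitz on an interval containing their spectra. Comparing entries in their eigenbases gives, for every matrix $\mb S$,
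\begin{equation}\label{eq:lip}
\|\varphi(\mb X)\mb S-\mb S\varphi(\mb Y)\|_F\le\operatorname{Lip}(\varphi)\,\|\mb{XS}-\mb{SY}\|_F .
\end{equation}
On $[-1,1]$ we have $\operatorname{Lip}(T_j)=j^2$. The next lemma replaces $j^2$ by a multiple of $j$, which is essential in Appendix E.

\begin{lemma}\label{lem:comm}
For every function $g$ from the nodes to a Euclidean space and every $j\ge0$,
\[
\sum_{u,v}|g_u-g_v|^2\,\big(T_j(\A)(u,v)\big)^2\le\pi^2j^2NV(g).
\]
\end{lemma}

\begin{proof}
By summing over coordinates we may take $g$ scalar. The left side is then $\|[\mb G,T_j(\A)]\|_F^2$, where $\mb G=\diag(g)$.

Let $\mb B_\pm$ have one row $\sqrt{\mb W(u,v)}\,(\mb e_u/\sqrt{d_u}\pm\mb e_v/\sqrt{d_v})^T$ for each edge $\{u,v\}$. Then $\mb B_\pm^T\mb B_\pm=\mb I\pm\A$. Let $\mb G'$ be the diagonal matrix that gives each edge the value of $g$ at an endpoint of smaller degree. We have
\[
\|\mb G'\mb B_\pm-\mb B_\pm\mb G\|_F^2=\sum_{\{u,v\}\in\mathcal E}\frac{\mb W(u,v)(g_u-g_v)^2}{\max(d_u,d_v)}\le NV(g).
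\]
Apply \eqref{eq:lip} with $\varphi(x)=|x|$, $\mb S=\diag(\mb G,\mb G')$ and $\mb X=\mb Y=\left(\begin{smallmatrix}\mb 0&\mb B_\pm^T\\ \mb B_\pm&\mb 0\end{smallmatrix}\right)$. The upper left block yields
\begin{equation}\label{eq:root}
\big\|[\mb G,(\mb I\pm\A)^{1/2}]\big\|_F^2\le2NV(g).
\end{equation}
For $\lambda=\cos k$ and $\lambda'=\cos k'$ with $k,k'\in[0,\pi]$,
\[
\sum_\pm\big(\sqrt{1\pm\lambda}-\sqrt{1\pm\lambda'}\big)^2=8\sin^2\frac{k-k'}4\ge\frac4{\pi^2}(k-k')^2,
\]
whereas $|T_j(\lambda)-T_j(\lambda')|\le j|k-k'|$. Comparing entries in an eigenbasis of $\A$ and using \eqref{eq:root} for both signs proves the claim.
\end{proof}

For a symmetric stochastic matrix $\mb P$, put $V_{\mb P}(\theta)=\frac1{2N}\sum_{u,v}\mb P(u,v)|\theta_u-\theta_v|^2$.

\begin{lemma}\label{lem:label}
Let $\mb P$ be symmetric and stochastic, let $\varphi_v$ be $1$-Lipschitz functions on the unit ball of $\R^K$, and let $0<\epsilon\le1/2$. With $N^{O(1)}(K/\epsilon)^{O(K)}$ operations and function evaluations, one can compute random points $\xi_v$ in the ball such that, for all points $\theta_v$ in the ball,
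\[
\E\Big[\frac1N\sum_v\varphi_v(\xi_v)+V_{\mb P}(\xi)\Big]\le\frac1N\sum_v\varphi_v(\theta_v)+12K^{3/2}\sqrt{V_{\mb P}(\theta)}+\epsilon .
\]
\end{lemma}

\begin{proof}
\emph{Relaxation.} Let $J$ be the least integer with $\sqrt K2^{-J}\le\epsilon$, and draw $z$ uniformly from $[0,1)^K$. For $0\le j\le J$, the cubes of level $j$ are the half-open cubes of the grid $z+2^{-j}\mathbb Z^K$ that meet the ball. For each cube $b$ of level $J$, fix a point $a_b$ of the ball in its closure. There are $(K/\epsilon)^{O(K)}$ such cubes.

Assign to each node a probability vector $p_v$ on the cubes of level $J$, and let $p_v^j$ be its image at level $j$. By linear programming, minimize
\[
\Phi(p)=\frac1N\sum_{v,b}p_v(b)\varphi_v(a_b)+\frac1{2N}\sum_{u,v}\mb P(u,v)\sum_{j=0}^JK4^{1-j}\|p_u^j-p_v^j\|_1 .
\]
Test this with the point masses at the cubes containing the $\theta_v$. The first term is at most $N^{-1}\sum_v\varphi_v(\theta_v)+\epsilon$. The grid of level $j$ separates $\theta_u$ from $\theta_v$ with probability at most $2^j\sqrt K|\theta_u-\theta_v|$. By Cauchy--Schwarz, the second term therefore has expectation at most
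\[
\frac{16K^{3/2}}{2N}\sum_{u,v}\mb P(u,v)|\theta_u-\theta_v|\le12K^{3/2}\sqrt{V_{\mb P}(\theta)} .
\]
It remains to round any $p$ at expected cost at most $\Phi(p)$.

\emph{Rounding.} Give every cube $b$ an independent standard exponential variable $\omega_b$, shared by all nodes. Regard the cubes of level $0$ as the children of a root. Node $v$ descends from the root, always moving to the child $b$ that minimizes $\omega_b/p_v(b)$, where $p_v(b)$ is the mass of $b$. It ends at a cube $b$ of level $J$ with probability $p_v(b)$, and we set $\xi_v=a_b$. Thus the first term of $\Phi$ is preserved in expectation.

Suppose that $u$ and $v$ have both reached $b_0$. Let $(r_b)$ and $(s_b)$ be their masses on its children. A child $b$ with $r_bs_b>0$ is chosen by both with probability
\[
\Big(\sum_{b'}\max\{r_{b'}/r_b,\ s_{b'}/s_b\}\Big)^{-1}\ge\frac{\min(r_b,s_b)}{\sum_{b'}\max(r_{b'},s_{b'})}.
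\]
Hence they separate at this step with probability at most $\|r-s\|_1/p_u(b_0)$. The probability that both reach $b_0$ is at most $p_u(b_0)$, and this event is independent of the variables attached to its children. Summing over $b_0$, the nodes first separate at level $j$ with probability at most $\|p_u^j-p_v^j\|_1$. In that case $|\xi_u-\xi_v|^2\le K4^{1-j}$. So $\E V_{\mb P}(\xi)$ is at most the second term of $\Phi(p)$.
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{th:dec}}

Write $m_v=m_{\theta_v}$, $V=V(\theta)$ and $\mb C=\mb H_\theta\mb H_\theta^T$. Row $v$ of $\mb H_\theta$ is row $v$ of $m_v(\A)$, so $\mb C(u,v)=(m_um_v)(\A)(u,v)$. Define
\[
\mb M(u,v)=m_u^2(\A)(u,v),\qquad\mb S=\tfrac12(\mb M+\mb M^T),\qquad\mb Z(u,v)=(m_u-m_v)^2(\A)(u,v).
\]
Then $\mb C=\mb S-\mb Z/2$ and $NU=\|\Ch-\mb M\|_F^2$. Since symmetric and antisymmetric matrices are orthogonal,
\begin{equation}\label{eq:split}
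N(D-U)=\tfrac12\tr\big(\mb Z(2\Ch-\mb S-\mb C)\big)-\tfrac14\|\mb M-\mb M^T\|_F^2 .
\end{equation}
The polynomial $m_u^2-m_v^2$ has degree below $2Q$, and its Chebyshev coefficients are bounded by $C_Q|\theta_u-\theta_v|$. Lemma~\ref{lem:comm} gives $\|\mb M-\mb M^T\|_F^2\le C_QNV$. Also $\mb M=\sum_{q,r}\Th_q\Th_r(\tau_q\tau_r)(\A)$, so $\|2\Ch-\mb S-\mb C\|\le C_Q$. It now suffices to prove $\|\mb Z\|_*\le C_QNV$.

We have $\mb Z=\sum_{q,r}[\Th_q,[\Th_r,(\tau_q\tau_r)(\A)]]$. Fix $q,r$ and put $\mb Y_j=[\Th_q,[\Th_r,T_j(\A)]]$. Then $\mb Y_0=\mb 0$, and summing the absolute values of the entries gives $\|\mb Y_1\|_*\le2NV$. The Chebyshev recurrence yields $\mb Y_{j+1}=2\A\mb Y_j-\mb Y_{j-1}+2\mb R_j$, where
\[
\mb R_j=\mb Y_1T_j(\A)+[\Th_q,\A][\Th_r,T_j(\A)]+[\Th_r,\A][\Th_q,T_j(\A)].
\]
By Lemma~\ref{lem:comm} and $\|\mb{XY}\|_*\le\|\mb X\|_F\|\mb Y\|_F$, we have $\|\mb R_j\|_*\le CjNV$ for $j\ge1$. Let $S_i$ be the Chebyshev polynomials of the second kind, so that $\|S_i(\A)\|\le i+1$. Solving the recurrence gives
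\[
\mb Y_j=S_{j-1}(\A)\mb Y_1+2\sum_{i=1}^{j-1}S_{j-1-i}(\A)\mb R_i ,
\]
and therefore $\|\mb Y_j\|_*\le Cj^3NV$. Each $\tau_q\tau_r$ is a combination of $T_{q+r}$ and $T_{|q-r|}$ with bounded coefficients. The bound on $\|\mb Z\|_*$ follows, and \eqref{eq:split} completes the proof. \qed

\section*{Appendix C. Proof of Theorem \ref{th:alg}}

Regard $\theta$ as an $N\times Q$ matrix. Then $NV(\theta)=\tr(\theta^T\boldsymbol\Delta\theta)$ and $NV_{\mb P}(\theta)=\tr(\theta^T(\mb I-\mb P)\theta)$. The inequalities $x/(1+x)^2\le x/(1+x)\le x$, applied to the eigenvalues of $\mu\boldsymbol\Delta$, give
\begin{equation}\label{eq:res}
\mu V(\mb P\theta)\le V_{\mb P}(\theta)\le\mu V(\theta).
\end{equation}
The polynomials $a\mapsto\ell_v(m_a^2)$ have gradient and Hessian bounded by $C_Q$ on the unit ball. Put $\bar U(\xi)=N^{-1}\sum_u\bar\ell_u(\xi_u)$. The gradient bound and Cauchy--Schwarz give
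\begin{equation}\label{eq:first}
\bar U(\theta)\le U(\theta)+C_Q\sqrt{V_{\mb P}(\theta)} .
\end{equation}

For a bound in the other direction, expand $a\mapsto\ell_v(m_a^2)$ around $(\mb P\xi)_v$, evaluate at $\xi_u$, and average with the weights $\mb P(v,u)$. The linear term vanishes. Since a mean minimizes the mean squared distance,
\[
\sum_u\mb P(v,u)|\xi_u-(\mb P\xi)_v|^2\le\sum_u\mb P(v,u)|\xi_u-\xi_v|^2 .
\]
Hence $U(\mb P\xi)\le\bar U(\xi)+C_QV_{\mb P}(\xi)$. Together with Theorem~\ref{th:dec}, \eqref{eq:res} and $\mu\ge1$, this yields
\begin{equation}\label{eq:second}
F_\mu(\mb P\xi)\le\bar U(\xi)+\Lambda V_{\mb P}(\xi)
\end{equation}
for some $\Lambda\ge1$ bounded by a polynomial in $Q$. Enlarge $\Lambda$ so that every $\bar\ell_v/\Lambda$ is $1$-Lipschitz.

Fix a $K$-dimensional subspace, and apply Lemma~\ref{lem:label} on its unit ball with costs $\bar\ell_v/\Lambda$ and accuracy $\epsilon/(2\Lambda)$. Since $\mb P$ is stochastic, $\mb P\xi$ is a model of order $(K,Q)$. For every model $\theta$ in this subspace, \eqref{eq:res}--\eqref{eq:second} and Theorem~\ref{th:dec} give
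\[
\E F_\mu(\mb P\xi)\le D(\theta)+C_QV(\theta)+C_Q\sqrt{\mu V(\theta)}+\epsilon/2 .
\]
The second term is absorbed by the third, because $V(\theta)\le2$.

Finally, round the entries of orthonormal $K$-frames to a sufficiently fine grid. This produces $(Q/\epsilon)^{O(KQ)}$ subspaces whose orthogonal projections form an $\epsilon/C_Q$-net in operator norm. Projecting any model onto a nearby subspace of the net does not increase $V$. It changes $\mb H_\theta$ in operator norm by at most $\sqrt{2Q}$ times the mesh, and so changes $D$ by at most $\epsilon/2$. Taking the best recorded model proves the theorem. \qed

\section*{Appendix D. Proof of Theorem \ref{th:hard}}

\subsection*{1) The source problem}

A not-all-equal clause on three variables in $\{\pm1\}$ requires that they do not all take the same value. We use the following consequence of the PCP theorem \cite{ALMSS,JKK}. There are constants $\gamma_0>0$ and $B_0$ such that, for systems of these clauses in which each variable occurs at most $B_0$ times, it is NP-hard to distinguish satisfiable systems from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

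We may assume that the system is connected. Indeed, we can chain its components by clauses that each contain a fresh variable, which changes only the constants.

For each variable $x$, introduce unknowns $x^i,\bar x^i\in\{\pm1\}$ of \emph{color} $i$, for $i=1,2,3$. Impose the six equations $x^i+\bar x^j=0$, $i\ne j$, which force $x^1=x^2=x^3$. For each clause $(x,y,z)$, introduce an unknown $u\in\{\pm1\}$ of color $4$ and the equation
\[
x^1+y^2+z^3+u=0 .
\]
The unknowns in any equation have distinct colors, and each unknown occurs a bounded number of times. A satisfiable clause system gives a solvable system of equations. Conversely, an assignment violating $k$ equations gives, through $x=x^1$, an assignment violating $O(k)$ clauses. Thus in the negative case a constant fraction of the equations always fails.

\subsection*{2) Four frequencies}

Let $h=c_1R^{-5}\le1/16$. For $i=1,\dots,4$, put
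\[
t_i=\tfrac14+ih,\qquad w_i=\prod_{j\ne i}(t_i^2-t_j^2)^{-1},\qquad y_i=\frac{c_0}{hw_i},\qquad z_i(a)=\frac{m_a(t_i)}{y_i}.
\]
The small rational constants $c_0$ and $c_1$ are chosen below, in that order. Consecutive points $t_i^2$ differ by between $h/2$ and $h$. Hence $|y_i|$ is within absolute constant factors of $c_0h^2$. The sum $\sum_iw_i\varphi(t_i^2)$ is the third divided difference of $\varphi$ at these points.

Suppose that $z\in\R^4$ has zero sum, and let $q$ be the polynomial of degree at most three with $q(t_i^2)=y_iz_i$. Its third divided difference vanishes, and its lower divided differences are $O(c_0\|z\|_\infty)$. So $q(\lambda^2)=m_{a(z)}(\lambda)$ lies in the span of $\tau_0,\tau_2,\tau_4$. For small $c_0$, the linear map $z\mapsto a(z)$ satisfies
\begin{equation}\label{eq:lift}
z_i(a(z))=z_i,\qquad |a(z)|\le\|z\|_\infty ,
\end{equation}
and also $|y_i|\le1$.

Conversely, let $a\in\R^R$ with $|a|\le R$. On $[1/4,1/2]$, the first three derivatives of $\tau_j$ are $O(j^3)$. Hence the third derivative of $x\mapsto m_a(\sqrt x)$ is $O(R^{9/2})$ on $[1/16,1/4]$. By the mean value theorem for divided differences, a small $c_1$ ensures
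\begin{equation}\label{eq:sum}
\Big|\sum_iz_i(a)\Big|=\frac h{c_0}\Big|\sum_iw_im_a(t_i)\Big|\le\frac14 .
\end{equation}

\subsection*{3) The graph and the target}

Put $L=\lceil2\sqrt{\mu/\eta}\rceil$. We first build a graph of \emph{sites}, with one site for each unknown and one for each equation. Whenever an unknown $x$ occurs in an equation $e$, join them by a new path $s_0=x,s_1,\dots,s_{2L-1}=e$.

Each site carries four \emph{tests} $(i,\kappa)$, with $i\in\{1,\dots,4\}$ and $\kappa\in\{0,1\}$. Such a test asks for $z_i^2=\kappa$.
\begin{itemize}
\item The sites $s_0,\dots,s_{L-1}$ carry four copies of $(i,1)$, where $i$ is the color of $x$.
\item The sites $s_L,\dots,s_{2L-1}$ carry $(i,\kappa_i)$ for $i=1,\dots,4$, where $\kappa_i=1$ exactly when color $i$ occurs in $e$.
\end{itemize}
These rules agree at shared endpoints. Let $n_s$ be the number of sites, and let $B_1=O(1)$ be the maximum degree of the site graph.

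Let $n$ be a large integer. For each test $(i,\kappa)$ at each site, create a \emph{group} of $2n$ nodes, paired by a perfect matching of weight $t_i$. Let $\mb J$ be the weight matrix of all these matchings. Let $\Ch$ be diagonal, with entry $\kappa y_i^2$ on that group. There are $N=8nn_s$ nodes.

Add the weight $1/(16n(B_1+1))$ between any two distinct nodes at the same site or at adjacent sites. This contributes at most $1/2$ to each degree, and $t_i\le1/2$. The degrees are thus at most one and are constant on each group. Raise them to one by spreading the deficit equally over the edges of the complete graph on each group.

The resulting graph is connected, and $\A=\mb W=\mb J+\mb B$. The matrix $\mb B$ has entries in $[0,2/n]$ and row sums at most one. By \eqref{eq:lip},
\begin{equation}\label{eq:diffuse}
\|T_j(\A)-T_j(\mb J)\|_F\le j^2\|\mb B\|_F\le j^2\sqrt{2N/n}.
\end{equation}

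\subsection*{4) Solvable systems}

Fix a solution. For an equation $e$, let $z^e$ contain the values of its unknowns in the positions given by their colors, and zeros elsewhere. For an unknown $x$, let $z^x$ contain its value in the position of its color, and $-1/3$ times that value elsewhere. All these vectors have zero sum.

On the path from $x$ to $e$, interpolate linearly from $z^x$ at $s_0$ to $z^e$ at $s_L$, and keep $z^e$ afterwards. The resulting vectors $z^s$ pass all tests. Give every node at site $s$ the vector $\theta_v=a(z^s)$. By \eqref{eq:lift}, this is a model of order $(3,5)$ with $|\theta_u-\theta_v|\le2/L$ on edges. Hence $\mu V(\theta)\le2\mu/L^2\le\eta/2$.

The responses are even polynomials and $\mb J^2$ is diagonal. So $\sum_q\Th_q\tau_q(\mb J)$ is diagonal, with entry $y_iz_i^s$ on a group $(i,\kappa)$ at site $s$. Its square is exactly $\Ch$. By \eqref{eq:diffuse}, $D(\theta)\le C/n$. Case (i) follows once $n\ge2C/\eta$.

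\subsection*{5) Systems far from solvable}

Let $\theta_v\in\R^R$ be arbitrary vectors with $|\theta_v|\le R$. In this step, $\lesssim$ hides factors $CR^{C}$.

Theorem~\ref{th:dec}, applied with $Q=R$ to $\theta/R$ and $\Ch/R^2$, gives $U(\theta)\lesssim F_\mu(\theta)$. Replacing $\A$ by $\mb J$ by means of \eqref{eq:diffuse}, we get
\[
\frac1N\sum_v\big|(\Ch-m_{\theta_v}^2(\mb J))\mb e_v\big|^2\lesssim F_\mu(\theta)+\frac1n .
\]
For a node $v$ in a group $(i,\kappa)$, the summand equals
\[
\frac12\sum_\pm\big(\kappa y_i^2-m_{\theta_v}(\pm t_i)^2\big)^2\ge\frac{y_i^4}2\big(z_i(\theta_v)^2-\kappa\big)^2 .
\]
Let $a_s$ be the mean of $\theta_v$ over site $s$, and let $s(v)$ be the site of $v$. The complete connections within sites and between adjacent sites give
\[
\frac1N\sum_v|\theta_v-a_{s(v)}|^2+\frac1{n_s}\sum_{s\sim s'}|a_s-a_{s'}|^2\le CV(\theta).
\]
On the ball of radius $R$, the maps $z_i$ and $z_i^2$ have Lipschitz constants $\lesssim1$. Also $y_i^{-4}\lesssim1$. Put $z^s=z(a_s)$, and let $\phi_s=\sum((z_i^s)^2-\kappa)^2$, where the sum runs over the tests at $s$. Combining the last three displays yields
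\begin{equation}\label{eq:sites}
\frac1{n_s}\Big(\sum_s\phi_s+\mu\sum_{s\sim s'}|z^s-z^{s'}|^2\Big)\lesssim F_\mu(\theta)+\frac1n .
\end{equation}

The \emph{cost} of a path is the part of the expression in parentheses that comes from its sites and edges. Call a path \emph{good} if its cost is at most $10^{-6}\sqrt\mu$.

Every site of a good path lies in a window of $\lceil\sqrt\mu\rceil\le L$ consecutive sites of that path with identical tests. The window has at most $\sqrt\mu$ edges, so by Cauchy--Schwarz $z^s$ varies on it by at most $10^{-3}$. Some site of the window has $\phi_s\le10^{-6}$. It follows that every test at every site of a good path satisfies
\begin{equation}\label{eq:near}
\big||z_i^s|-\kappa\big|\le0.04 .
\end{equation}
Moreover, the vectors at consecutive sites differ by at most $10^{-3}$. The color $i$ of the unknown is tested with $\kappa=1$ along the whole path, so the sign of $z_i^s$ is constant on it.

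Assign to each unknown $x$ of color $i$ the sign of $z_i^x$, taking $+1$ at zero. Suppose that all paths ending at an equation $e$ are good. Let $\zeta$ contain the values of its unknowns in their color positions, and zeros elsewhere. By \eqref{eq:near}, $\|z^e-\zeta\|_\infty\le0.04$. Then \eqref{eq:sum} gives $|\sum_i\zeta_i|\le0.41$. This sum is an integer, so the equation holds.

A constant fraction of the equations fails, and each equation has at most four paths. Hence a constant fraction of the paths is not good. Each site lies on at most $B_1$ paths, and $n_s$ is at most $2L$ times the number of paths. The left side of \eqref{eq:sites} is therefore at least $c\sqrt\mu/L\ge c\sqrt\eta/3$.

We have shown that $\sqrt\eta\lesssim F_\mu(\theta)+1/n$. Taking $n=\lceil CR^C/\eta\rceil$ with $C$ large gives case (ii). Since $n_s=O(ML)$, the bound on $N$ follows. \qed

\section*{Appendix E. Proofs of Theorem \ref{th:cvx} and Corollary \ref{cor:samples}}

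We use three known facts. The first two are in \cite{BJL}.
\begin{itemize}
\item The number $\rho^2(\Gam,\Gam')$ is the minimum of $\tr(\Gam+\Gam'-2\mb X)$ subject to $\left(\begin{smallmatrix}\Gam&\mb X\\ \mb X^T&\Gam'\end{smallmatrix}\right)\succeq\mb 0$. In particular, $\rho^2$ is jointly convex and $\rho(aa^T,bb^T)\le|a-b|$.
\item On positive definite matrices, the gradient of $\rho^2$ in $\Gam$ is $\mb I-\Gam^{-1/2}(\Gam^{1/2}\Gam'\Gam^{1/2})^{1/2}\Gam^{-1/2}$.
\item For square matrices, $\|(\mb X^T\mb X)^{1/2}-(\mb Y^T\mb Y)^{1/2}\|_F\le\sqrt2\,\|\mb X-\mb Y\|_F$ \cite{AY}.
\end{itemize}
The third fact and the definition of $\rho$ give
\begin{equation}\label{eq:ay}
\rho(\Gam,\Gam')\le\|\Gam^{1/2}-\Gam'^{1/2}\|_F\le\sqrt2\,\rho(\Gam,\Gam').
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:cvx}]
\emph{Value of the convex program.} Let $\theta$ attain $\OPT=\OPT(K,Q)$. The matrices $(1-Q\sigma)\theta_v\theta_v^T+\sigma\mb I$ are feasible. By joint convexity, their squared distances are at most $|\theta_u-\theta_v|^2$. For these matrices, the first term of $\Psi$ is at most $U(\theta)+C_Q\sigma$. By Theorem~\ref{th:dec}, the computed solution $\Gam$ satisfies
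\begin{equation}\label{eq:psi}
\Psi(\Gam)\le(1+C_Q/\mu)\OPT+C_QR^{-4}.
\end{equation}
Write $\Psi(\Gam)=U_0+\mu V_0$ according to its two terms. Put $f_v=\tv^T\Gam_v\tv$, $m_v=\sqrt{f_v}$ and $\delta_{uv}=\|\Gam_u^{1/2}-\Gam_v^{1/2}\|_F\le2$.

\emph{Variation of the output.} For every orthogonal $\mb O$ we have $m_v=|\mb O^T\Gam_v^{1/2}\tv|$. Hence
\[
|m_u-m_v|\le\big|(\Gam_u^{1/2}-\Gam_v^{1/2}\mb O)^T\tv\big| .
\]
With $L^2$ taken for the arcsine measure, it follows that
\begin{equation}\label{eq:m}
\|m_u-m_v\|_{L^2}\le\rho(\Gam_u,\Gam_v),\qquad\|m_u-m_v\|_\infty\le\sqrt{2Q}\,\delta_{uv}.
\end{equation}
Also $\|m_v\|_{L^2}^2=\tr\Gam_v\le1$. Bessel's inequality shows that $\hat\theta$ is a model of order $(R,R)$ with $V(\hat\theta)\le V_0$.

\emph{Regularity of the square root.} Substitute $\lambda=\cos k$, and differentiate with respect to $k$ on the circle. The function $m_v$ is the supremum of the trigonometric polynomials $e^T\Gam_v^{1/2}\tv$ over unit vectors $e$. Their first and second derivatives are bounded by $C_Q$. Thus $m_v$ is $C_Q$-Lipschitz, and $m_v''\ge-C_Q$ as a distribution. Since $m_v''$ has total mass zero, it is a measure of total variation at most $C_Q$.

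Let $\psi=m_u-m_v$. Then $(\psi^2)''=2\psi'^2+2\psi\psi''$, and integration over the circle gives $\int\psi'^2=-\int\psi\psi''$. By \eqref{eq:m}, the total variation of $(\psi^2)''$ is at most $C_Q\delta_{uv}$. The same bound holds for $(f_v-f_u)''$, because $\|\Gam_u-\Gam_v\|_F\le2\delta_{uv}$. Therefore the function
\[
m_um_v-f_u=\tfrac12(f_v-f_u)-\tfrac12\psi^2
\]
has a uniformly convergent expansion $\sum_{j\ge0}\beta_j(u,v)T_j$, with
\begin{equation}\label{eq:coef}
|\beta_j(u,v)|\le C_Q\,\delta_{uv}/j^2\qquad(j\ge1).
\end{equation}

\emph{Misfit of the output.} Let $\mb H$ and $\mb M$ have as row $v$ the corresponding rows of $m_v(\A)$ and $f_v(\A)$. Then $\|\Ch-\mb M\|_F^2=NU_0$, and
\[
(\mb{HH}^T-\mb M)(u,v)=\sum_{j\ge1}\beta_j(u,v)\,T_j(\A)(u,v).
\]
The term $j=0$ is absent because $T_0(\A)=\mb I$ and $\beta_0(u,u)=0$.

By \eqref{eq:ay}, the function $v\mapsto\Gam_v^{1/2}$ has variation at most $2V_0$. Use \eqref{eq:coef} together with Lemma~\ref{lem:comm} for $j\le R$, and together with $\delta_{uv}\le2$ and $\|T_j(\A)\|_F\le\sqrt N$ for $j>R$. This gives
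\[
\frac{\|\mb{HH}^T-\mb M\|_F}{\sqrt N}\le C_Q\sum_{j\le R}\frac{\sqrt{V_0}}j+C_Q\sum_{j>R}\frac1{j^2}\le C_Q\Big(\sqrt{V_0}\log R+\frac1R\Big).
\]
For $j\ge1$, the $j$th coefficient of $m_v$ is at most $C_Q/j^2$ in absolute value, uniformly in $v$. Hence $\|\mb H\|\le C_Q$ and $\|\mb H-\mb H_{\hat\theta}\|\le C_Q/R$. We obtain
\[
\sqrt{D(\hat\theta)}\le\sqrt{U_0}+C_Q\big(\sqrt{V_0}\log R+1/R\big).
\]
Since $V(\hat\theta)\le V_0\le\Psi(\Gam)/\mu$, the triangle inequality in $\R^2$ gives
\begin{equation}\label{eq:round}
\sqrt{F_\mu(\hat\theta)}\le\Big(1+\frac{C_Q\log R}{\sqrt\mu}\Big)\sqrt{\Psi(\Gam)}+\frac{C_Q}R .
\end{equation}
This inequality holds for every feasible $\Gam$. Combining it with \eqref{eq:psi} proves \eqref{eq:main}.

\emph{Running time.} The feasible set has Frobenius diameter at most $2\sqrt N$. By the gradient formula, block $v$ of $\nabla\Psi$ has norm at most $C_Q\big(1+\mu\sigma^{-1}(\A\mb 1)_v\big)/N$. Since $|\A\mb 1|\le\sqrt N$, the whole gradient has norm at most $C_Q\mu/(\sigma\sqrt N)$.

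After $t$ steps, the error of the projected subgradient method is at most the product of these two bounds divided by $\sqrt t$ \cite[Theorem 3.2]{Bu}. So $\operatorname{poly}(Q,R,\mu)$ steps suffice. Each step uses a bounded number of $Q\times Q$ matrix computations per edge and per node.

The functions $m_v(\cos k)$ are $C_Q$-Lipschitz, so quadrature gives their coefficients to any inverse polynomial accuracy in polynomial time. After projection onto the unit ball, such an accuracy suffices to change $\sqrt{F_\mu}$ by at most $1/R$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:samples}]
For $f=\sum_{j<2Q}r_jT_j$ we have $\ell_v(f)=|\Ch\mb e_v|^2-2\alpha_v^Tr+r^T\Sigma_vr$. Let $\mb x$ be a realization, and let $\mb w$ be a simulated standard Gaussian vector. The moments \eqref{eq:mom} are
\[
\alpha_v(j)=\E\big[\mb x(v)\,(T_j(\A)\mb x)(v)\big],\qquad
\Sigma_v(i,j)=\E\big[(T_i(\A)\mb w)(v)\,(T_j(\A)\mb w)(v)\big].
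\]
Each product has variance at most $8Q^2$. Average $R^8$ independent copies, which takes time $|\mathcal E|\operatorname{poly}(Q,R)$ by the Chebyshev recurrence.

Project the estimates onto the convex sets $\{\|\alpha\|_\infty\le2Q\}$ and $\{\mb 0\preceq\Sigma\preceq2Q\mb I\}$. These contain the true values, so the errors do not increase. The estimated objective is then convex and obeys the gradient bound used above.

Apart from an additive constant, the estimated objective differs from $\Psi$ by at most a random number $\varepsilon$ on the whole feasible set, where $\E\varepsilon\le C_QR^{-4}$. Thus \eqref{eq:psi} holds with an extra term $2\varepsilon$. Substitute this in \eqref{eq:round}, and use $\E\sqrt\varepsilon\le C_QR^{-2}$.
\end{proof}

\end{document}
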